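# NON-CONVERGENCE OF RELAXED TSENG AND OTHER EXPLICIT STATIONARY METHODS FOR QUASI-MONOTONE VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider explicit linear methods for variational inequalities that have periodic real coefficients, geometrically fading memory and a positive net step. For every such method and every $L>0$, we construct a compactly supported, $L$-Lipschitz, quasi-monotone operator on $\mathbb R^3$ with no Minty solution. For an open set of starting points, the iterates stay bounded and their residuals stay bounded away from zero. The result covers extragradient, Tseng, reflected and golden ratio iterations with constant parameters, as well as all consistent explicit Runge–Kutta schemes. It persists under small changes of the coefficients. As an application, the alternated inertial relaxed Tseng method of Ofem et al. fails on a Euclidean ball for every admissible choice of its parameters.

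*2020 Mathematics Subject Classification:* 47J20, 47J25, 65K15.

*Keywords:* Variational inequality problem, quasi-monotone operator, Minty solution, Tseng method, alternated inertia.

## 1. Introduction

Let $\mathcal G$ be a closed convex set in a real Hilbert space $\mathcal H$, and let $\mathcal K:\mathcal H\to\mathcal H$ be Lipschitz continuous. We write $\mathcal V$ for the solution set of the variational inequality problem (VIP)

$$\text{find } u\in\mathcal G \text{ such that } \langle \mathcal Ku,v-u\rangle\ge0,\quad \forall v\in\mathcal G. \tag{1.1}$$

A *Minty solution* is a point $u\in\mathcal G$ with

$$\langle \mathcal Kv,v-u\rangle\ge0,\quad \forall v\in\mathcal G. \tag{1.2}$$

The two notions agree for pseudomonotone operators. For a quasi-monotone operator on a nonempty bounded set, (1.1) is always solvable [2], while (1.2) need not be.

The methods of Korpelevich [10] and Tseng [17] are analysed through the distance to a Minty solution. The existence of such a point is assumed, for example, by Ye and He [19], by Liu and Yang [11], and in the polynomial-time algorithm of Anagnostides et al. [1]. Recent work on quasi-monotone problems includes [16, 18], and other sufficient conditions are studied in [7].

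Ofem et al. [14], building on [15], assume only that $\mathcal V$ meets the common fixed point set of some demimetric operators. When those operators are the identity, their method reads as follows.

**Algorithm 1.1** ([14, Algorithm 3.2])**.** Put $\theta_m=\min\{\theta,\epsilon_m/\|u_m-u_{m-1}\|\}$ for odd $m$ and $\theta_m=0$ for even $m$. Compute

$$\begin{aligned}
w_m&=u_m+\theta_m(u_m-u_{m-1}),\qquad v_m=P_{\mathcal G}(w_m-\beta\lambda_m\mathcal Kw_m),\\
u_{m+1}&=w_m+\alpha_m\phi\,[v_m+\beta\lambda_m(\mathcal Kw_m-\mathcal Kv_m)-w_m],\\
\lambda_{m+1}&=\min\Big\{\frac{\mu p_m\|w_m-v_m\|}{\|\mathcal Kw_m-\mathcal Kv_m\|},\ \chi_m+\delta_m\lambda_m\Big\}.
\end{aligned}$$

Quotients with zero denominator are read as $+\infty$. The conditions in [14] include $\lambda_1,\theta,\beta>0$, $\mu,\phi,\alpha_m\in(0,1)$, $\alpha_m\to\alpha\in(0,1)$, $0<\epsilon_m\to0$, $p_m,\delta_m\ge1$, $\chi_m\ge0$ and $\sum(\delta_m-1+\chi_m)<\infty$.

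Lemma 4.2 of [14] asserts weak convergence to a point of $\mathcal V$ for Lipschitz quasi-monotone operators. Its proof applies (1.2) to a point that is only known to satisfy (1.1). One may still hope that relaxation, inertia or further evaluations of $\mathcal K$ make up for the missing inequality.

**Question:** Does some explicit method of this kind, with sufficiently small steps, solve every Lipschitz quasi-monotone VIP on a compact convex set?

Theorem 3.4 gives a negative answer in $\mathbb R^3$ for every linear method with periodic coefficients, fading memory and positive net step. The coefficients may have either sign, and any number of evaluations per iteration is allowed. The operator depends on the method. The iterates are bounded, yet no subsequence of them approaches $\mathcal V$.

The closest negative result known to us is that of Hsieh, Mertikopoulos and Cevher [6]. They show that a broad class of min-max algorithms inherits spurious attractors of the continuous flow, without imposing quasi-monotonicity. In our example the flow is almost neutral, and the circulation is sustained by the discretization error.

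We borrow two ideas from the theory of Runge–Kutta methods. The quadratic form (4.1) is, up to sign, the algebraic stability form of Burrage and Butcher [3] and Crouzeix [5]. The merging of identical stages goes back to Hundsdorfer and Spijker [8]. The work here is to make that form positive on every passage of a recurrent orbit, using an autonomous quasi-monotone operator with an arbitrarily small Lipschitz constant.

Section 2 collects preliminary facts. Section 3 describes the algorithms and states the main theorem. The operator is constructed in Section 4, and the theorem is proved in Section 5. Section 6 treats Algorithm 1.1 and contrasts it with the proximal point method. Section 7 concludes.

## 2. Preliminaries

**Definition 2.1.** An operator $\mathcal K$ is *quasi-monotone* if $\langle\mathcal Kx,x'-x\rangle>0$ implies $\langle\mathcal Kx',x'-x\rangle\ge0$. Two points $x,x'$ form a *separating pair* for a vector field $X$ if

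$$\langle X(x),x'-x\rangle<0\quad\text{and}\quad\langle X(x'),x-x'\rangle<0.$$

**Remark 2.2.** Suppose that $X$ has no separating pair in a set $\Omega$. Then every operator that is a pointwise nonpositive multiple of $X$ on $\Omega$, and is zero elsewhere, is quasi-monotone on the whole space.

**Lemma 2.3.** *Let $F$ be a smooth increasing diffeomorphism of $\mathbb R$ with $F(\xi+h)=F(\xi)+h$, where $h>0$. Let $\Phi\ge0$ be continuous, $h$-periodic and not identically zero. Then there are $\xi_*\in\mathbb R$ and $m_*\in\mathbb N$ such that the iterates of $F_*=F-\xi_*$ satisfy*

$$\min_{\xi}\sum_{m=0}^{m_*}\Phi(F_*^m(\xi))>0.$$

*Proof.* The rotation number of $F-\xi_*$ is continuous in $\xi_*$ and changes by a full turn as $\xi_*$ runs through $[0,h]$. Choose $\xi_*$ to make it irrational. By Denjoy's theorem, every forward orbit of a $C^2$ circle diffeomorphism with irrational rotation number is dense; see [9, Chapters 11 and 12]. Thus the preimages of $\{\Phi>0\}$ under the iterates cover the circle. Take a finite subcover. □

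We shall use coordinates around a Reuleaux triangle of width $W$. Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$, and put $e(\vartheta)=(\cos\vartheta,\sin\vartheta)$ and $\tau(\vartheta)=Je(\vartheta)$. Define a $\pi$-periodic function $o(\vartheta)$ by

$$o=0\ \text{ on }[-\tfrac\pi6,\tfrac\pi6),\qquad o=-We(\tfrac\pi6)\ \text{ on }[\tfrac\pi6,\tfrac\pi2),\qquad o=We(\tfrac{5\pi}6)\ \text{ on }[\tfrac\pi2,\tfrac{5\pi}6).$$

Its values are the vertices of the triangle. Given $\rho>0$, let $R(\vartheta)$ equal $\rho$ and $W+\rho$ alternately on successive intervals of length $\pi/3$, starting with $\rho$ on $[-\frac\pi6,\frac\pi6)$. The formula

$$y=o(\vartheta)+(R(\vartheta)+n)e(\vartheta),\qquad \vartheta\in\mathbb R/2\pi\mathbb Z,\quad |n|\le\rho/2, \tag{2.1}$$

parametrizes a closed band. The point $y$ is at distance $\rho+n$ from the triangle, and $e(\vartheta)$ is the gradient of this distance. In the band,

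$$y_1\le\tfrac32\rho,\qquad \|y\|\le W+\tfrac32\rho,\qquad y_1\le-\tfrac{\sqrt3}2W\ \text{ if }\vartheta\in[\tfrac\pi2,\tfrac{3\pi}2]. \tag{2.2}$$

**Lemma 2.4.** *For $y,y'$ in the band, $\langle\tau(\vartheta),y'-y\rangle$ has the sign of $\sin(\vartheta'-\vartheta)$, and its absolute value is at least $\frac\rho2|\sin(\vartheta'-\vartheta)|$.*

*Proof.* All points with angle $\vartheta$ or $\vartheta+\pi$ lie on one line orthogonal to $\tau(\vartheta)$. At a fixed level $n'$, the curve (2.1) has derivative $(R+n')\tau$. Hence, for $\omega=\vartheta'-\vartheta\in[0,\pi]$,

$$\langle\tau(\vartheta),y'-y\rangle=\int_0^\omega(R(\vartheta+t)+n')\cos t\,dt=-\int_\omega^\pi(R(\vartheta+t)+n')\cos t\,dt.$$

Use $R+n'\ge\rho/2$ in the first integral if $\omega\le\pi/2$, and in the second otherwise. The case $\omega\in[-\pi,0]$ is symmetric. □

## 3. The class of algorithms

Our examples keep the iterates inside $\mathcal G$, so that projections are inactive. We therefore describe a method by listing the points at which it evaluates $\mathcal K$.

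**Algorithm 3.1.** Given a real array $a=(a_{ji})_{0\le i<j}$ and a point $x_0$, compute

$$x_j=x_0-\sum_{i<j}a_{ji}\mathcal Kx_i,\qquad j\ge1. \tag{3.1}$$

We call $\{x_j\}$ a *run* of $a$.

**Assumption 3.2.** Fix $s\in\mathbb N$, $C\ge1$ and $\sigma\in(0,1)$.

*Condition A* (fading memory and positive net step). There are numbers $A_i$ such that, for all indices,

$$|A_i|\le C,\qquad |a_{ji}-A_i|\le C\sigma^{j-i},\qquad A_i+\dots+A_{i+s-1}\ge1/C.$$

*Condition B* (stationarity). $a_{j+s,i+s}=a_{ji}$ for all $i<j$.

**Remark 3.3.** The following methods satisfy both conditions for suitable constants.

1. The iteration $w^+=w-H\mathcal K(w-\lambda\mathcal Kw)$ with $H>0$ has $s=2$. It contains the extragradient method and the relaxed Tseng method. A constant nonnegative alternated inertial parameter gives $s=4$.
2. Ordinary inertia with a constant parameter $|\theta|<1$ replaces the coefficient $H$ by $H(1+\theta+\dots+\theta^l)$ after $l$ iterations. This converges geometrically.
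3. The forward-reflected-backward method [13] and the fixed-step golden ratio method [12] have $s=1$. Their initializations may change the first column, which Theorem 3.4 permits.
4. Every consistent explicit Runge–Kutta method for $\dot x=-\mathcal Kx$ with a constant step is included, with $s$ the number of stages.

**Theorem 3.4.** *Let $a$ satisfy Conditions A and B, and let $L>0$. There is $\eta>0$ such that, for each $i_0\ge0$, one can find*

- *a compactly supported, $L$-Lipschitz, quasi-monotone operator $\mathcal K:\mathbb R^3\to\mathbb R^3$,*
- *a set $B\subset\mathbb R^3$ with nonempty interior, and a number $c>0$,*

*for which every run of $a$ from $x_0\in B$ satisfies*

$$\|\mathcal Kx_j\|\ge c,\quad\forall j\ge0. \tag{3.2}$$

*The same bound holds for a run from $B$ of any array $\tilde a$ that satisfies Condition A with the same constants and*

$$\sup_{j>i}|\tilde a_{ji}-a_{ji}|\le\eta\quad\text{whenever } i\ge i_0\text{ and }\|\mathcal Kx_i\|\ge\tfrac12. \tag{3.3}$$

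The array $\tilde a$ may depend on the run. If $\mathcal G$ contains the support of $\mathcal K$ in its interior, then $\mathcal V$ is the nonempty set of zeros of $\mathcal K$ in $\mathcal G$. So (3.2) says that the run is bounded and that $\operatorname{dist}(x_j,\mathcal V)\ge c/L$.

It suffices to prove the theorem for small $L$. We put $C_1=3C/(1-\sqrt\sigma)$ and assume that

$$C_1L\le\min\{\tfrac12,1-\sqrt\sigma\},\qquad 2sC\big((1+C_1L)^s-1\big)\le\frac1{4C}. \tag{3.4}$$

**Lemma 3.5.** *Let $\mathcal K$ be $L$-Lipschitz, and consider a run of an array satisfying Condition A. Put $d_j=-\mathcal Kx_j$ and $\bar x_j=x_0+\sum_{i<j}A_id_i$. Then*

$$\|x_j-\bar x_j\|\le C_1\|d_j\|,\qquad \|x_{j+1}-x_j\|\le C_1\|d_j\|,\qquad \|d_{j+1}-d_j\|\le C_1L\|d_j\|.$$

*In particular, $\|d_{j+1}\|\ge\sqrt\sigma\|d_j\|$ and $\|d_j\|\le2\|\mathcal K\bar x_j\|$.*

*Proof.* Suppose that $\|d_{i+1}\|\ge\sqrt\sigma\|d_i\|$ for all $i<j$. By Condition A, both $\|x_j-\bar x_j\|$ and $\|x_{j+1}-\bar x_{j+1}\|$ are at most $C\|d_j\|/(1-\sqrt\sigma)$. Also $\|\bar x_{j+1}-\bar x_j\|\le C\|d_j\|$. The three inequalities follow, and (3.4) continues the induction. Finally, $\|d_j\|\le\|\mathcal K\bar x_j\|+C_1L\|d_j\|$ gives the last assertion. □

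## 4. Construction of the operator

The iterates will circulate slowly around a very large Reuleaux triangle. Near one vertex they move quickly in the third direction and receive a few tiny tangential impulses. An isolated impulse acts like an explicit Euler step for a rotation, so it moves the iterate outward. Quasi-monotonicity requires an inward drift, but that drift tends to zero as the triangle grows.

The outward gain is measured by the following quadratic form on finitely supported sequences:

$$\Gamma_a(g_j)=\Big(\sum_jA_jg_j\Big)^2-2\sum_{i<j}A_ja_{ji}g_ig_j=\sum_jA_j^2g_j^2+2\sum_{i<j}A_j(A_i-a_{ji})g_ig_j. \tag{4.1}$$

Extend $a$ periodically to all integers $i<j$, and put $h=A_0+\dots+A_{s-1}>0$. A *scalar run* for a bounded function $V$ is a sequence $\{t_j\}_{j\in\mathbb Z}$ such that, for some $\{T_j\}$,

$$T_{j+1}=T_j+A_jV(t_j),\qquad t_j=T_j+\sum_{i<j}(a_{ji}-A_i)V(t_i). \tag{4.2}$$

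We always take $|V-1|\le h/(2sC)\le\frac12$. Then $T_{j+s}-T_j\ge h/2$, and $t_j-T_j$ is uniformly bounded. Hence scalar runs cross each bounded interval within a uniform number of steps.

**Lemma 4.1.** *There are an $L/8$-Lipschitz function $V$ as above and a compactly supported Lipschitz function $g\ge0$ such that $\Gamma_a(g(t_j))>0$ for every scalar run.*

*Proof.* Let $\{c_j\}$ be a scalar run for $V\equiv1$, so that $c_{j+s}=c_j+h$. If $V=1+p$ with $p$ compactly supported, the scalar runs are the sequences

$$t_j=\xi+c_j+\sum_{i<j}a_{ji}p(t_i),\qquad\xi\in\mathbb R. \tag{4.3}$$

We call $\xi$ the *phase*. Adding $h$ to it only shifts the indices by $s$.

**Step 1: Isolating a stage.** Group the indices into classes according to the value of $c_j$. Each class has at most $s$ elements, and there are finitely many classes up to shifts by $s$. Choose $\ell>0$ so that distinct values of $c_j$ are more than $3\ell$ apart.

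Suppose that $p$ is supported in $(-\ell,\ell)$ and that $2Cs\|p\|_\infty<\ell/8$. Induction in (4.3) shows that $|t_j-\xi-c_j|<\ell/8$, and that the indices with $|t_j|<\ell$ lie in at most one class $I$. On that class,

$$t_j=T+\sum_{i\in I,\ i<j}a_{ji}p(t_i), \tag{4.4}$$

where $T$ is the common value of $\xi+c_j$.

Regard (4.4) as a finite strictly lower triangular system, and call its indices *stages*. If two rows are equal, their stages always have the same value. Delete the later stage, adding its column and its weight $A_j$ to those of the earlier one. This preserves (4.4), and it preserves $\Gamma_a$ on sequences $g(t_j)$ supported in $I$. Repeat until all rows are distinct, in every class.

For a polynomial $P$ of degree less than $s$, let $t_j(P,T)$ solve the reduced system with $P$ in place of $p$. Put

$$D_I(P,T)=\prod_{i<j}\big(t_j(P,T)-t_i(P,T)\big).$$

The polynomial $P\mapsto D_I(P,0)$ is nonzero. Indeed, since the rows are distinct, there are numbers $q_i$ for which the sums $\sum_ia_{ji}q_i$ are distinct. Interpolate so that $P$ takes the value $q_j$ at the $j$th sum.

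We can therefore choose an arbitrarily small $P$ with $D_I(P,0)\ne0$ for all classes. Let $p$ be $P$ times a fixed smooth cutoff that is supported in $(-\ell,\ell)$ and equals $1$ on $[-\ell/2,\ell/2]$.

If one stage value lies in $[-\ell/4,\ell/4]$, all values in its class lie in $[-\ell/2,\ell/2]$, so they equal $t_j(P,T)$. Each $D_I(P,\cdot)$ has finitely many zeros. Hence there is a point $t_*\in(-\ell/4,\ell/4)$ at which two stages never coincide. By compactness, some neighbourhood of $t_*$ never contains the values of two stages.

Take a Lipschitz function $g_0\ge0$ supported in that neighbourhood, with $g_0(t_*)>0$. In terms of the reduced weights,

$$\Phi(\xi):=\Gamma_a(g_0(t_j))=\sum_jA_j^2g_0(t_j)^2\ge0.$$

The function $\Phi$ is continuous and $h$-periodic. The reduced weights in a system of representative classes sum to $h$, so one of them is nonzero. Its stage takes the value $t_*$ for some phase, by the intermediate value theorem. Thus $\Phi\not\equiv0$.

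**Step 2: Covering all phases.** Put $F(\xi)=\xi+\sum_jA_jp(t_j)$. The function $F(\xi)-\xi$ is smooth and $h$-periodic, and it is small in $C^1$ when $P$ is small. Apply Lemma 2.3 to $F$ and $\Phi$. For a large integer $N$, set

$$V(t)=1+\sum_{m=0}^{m_*}p\big(t-m(Nh+\xi_*)\big),\qquad g(t)=\sum_{m=0}^{m_*}g_0\big(t-m(Nh+\xi_*)\big).$$

The copies have disjoint supports, so $V$ satisfies the required bounds when $P$ is small.

At most $s$ indices meet each copy. As $N\to\infty$, the distance between indices meeting different copies tends to infinity, uniformly in $\xi$. For such indices, $a_{ji}-A_i\to0$.

By induction on $m$ in (4.3), the run therefore meets the $m$th copy as a one-copy run of phase $F_*^m(\xi)$, up to errors tending uniformly to zero. The cross terms between copies in the second expression of (4.1) also tend to zero. Hence

$$\Gamma_a(g(t_j))\longrightarrow\sum_{m=0}^{m_*}\Phi(F_*^m(\xi))$$

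uniformly in $\xi$. The limit has a positive minimum, so a large $N$ suffices. □

Fix $V$ and $g$. Put $M=6C_1$, and take $R_0\ge M$ with $\operatorname{supp}g\subset[-R_0,R_0]$. Fix an integer

$$N_0\ge s+4Cs\big(2R_0+(s+1)M\big)$$

so large that, in every scalar run, any two indices with values in $[-R_0,R_0]$ differ by at most $N_0$.

**Lemma 4.2.** *There are $\eta,\gamma>0$ and $N\ge N_0$ with the following property. Let $\tilde a$ satisfy Condition A, and let $t_j=t_0+\sum_{i<j}\tilde a_{ji}q_i$ with $|q_i|\le M$. Suppose that $j_0\ge N$, that $|t_{j_0}|\le M$, and that*

$$|q_i-V(t_i)|\le\eta,\qquad\sup_{j>i}|\tilde a_{ji}-a_{ji}|\le\eta\qquad\text{for }|i-j_0|\le N.$$

*Then $\Gamma_{\tilde a}(g(t_j))\ge\gamma$, where the sequence is restricted to $|j-j_0|\le N_0$.*

*Proof.* Otherwise take counterexamples with $\eta,\gamma\to0$ and $N\to\infty$. Shift the indices by multiples of $s$, and pass to a subsequence on which $j_0$ is fixed.

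The increments of $t_j$ are uniformly bounded, so a diagonal subsequence converges for every $j\in\mathbb Z$. By Condition A and dominated convergence, the limit satisfies (4.2). The window contains all nonzero terms $g(t_j)$ of the limit, and $\Gamma_a(g(t_j))\le0$. This contradicts Lemma 4.1. □

We now choose five parameters in the following order, each sufficiently large or small in terms of those before it:

$$Z\ \text{large},\qquad \rho\ge100(Z+1)\ \text{large},\qquad \kappa>0\ \text{small},\qquad W\ge2000\rho\ \text{large},\qquad \varepsilon>0\ \text{small}.$$

Write $x=(y,z)\in\mathbb R^2\times\mathbb R$, and regard planar vectors as horizontal vectors. Put

$$\delta=10\rho/W,\qquad \zeta=z-\delta y_1,\qquad \nu=\nabla\zeta=(-\delta,0,1),\qquad r=\|y\|.$$

In the coordinates (2.1), define the compact set

$$\Omega=\{\,|n|\le\rho/2,\ |z|\le2\rho,\ \text{and }\zeta\ge Z\text{ if }0<\vartheta<\pi\,\}.$$

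Let $S_0$ and $S_1$ be its parts with $|\vartheta|\le\pi/6$ and $|\vartheta-\pi|\le\pi/6$. On both parts, $r\tau=Jy$. Define

$$\Lambda(\vartheta)=(\tfrac12-|\vartheta|)^+,\qquad b(\zeta)=\kappa^2+\kappa\frac{g(\zeta-Z/2)}{V(\zeta-Z/2)}+\frac{(-\zeta)^+}{8\rho^2}+(\zeta-Z)^+.$$

For small $\kappa$, the slope of $b$ is everywhere at least $-1/(8\rho^2)$. It equals $1$ on $[Z,\infty)$. We also use the convex functions

$$f_1=(r-W-\rho)^+,\qquad f_2=\big(z+3\rho+\delta(r-W-\rho)\big)^+.$$

The vector $f=(f_1,f_2)$ vanishes on $S_0$. By (2.2), it satisfies $\|f\|^2\le37\rho^2$ on $\Omega$. Finally, let $X=\tau+Y$, where

$$Y=\begin{cases}\dfrac{\Lambda(\vartheta)}{r\,b(\zeta)}\,\nu&\text{on }S_0,\\[2mm]-\dfrac{\Lambda(\vartheta-\pi)}{r}(f_1\nabla f_1+f_2\nabla f_2)&\text{on }S_1,\\[1mm]0&\text{elsewhere in }\Omega.\end{cases} \tag{4.5}$$

Here $f_i\nabla f_i$ means $\nabla(f_i^2/2)$. The field $X$ is Lipschitz on $\Omega$.

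**Lemma 4.3.** *The field $X$ has no separating pair in $\Omega$.*

*Proof.* Suppose that $x,x'$ is a separating pair. Primes denote values at $x'$.

*Case 1: both points lie in $S_0$.* Order them so that $\omega=\vartheta'-\vartheta\ge0$. Put $P=rr'\sin\omega$, $\Delta=\zeta-\zeta'$ and $k=\Lambda/b$. Then

$$\rho^2\omega/5\le P\le9\rho^2\omega/4.$$

Separation means that $k'\Delta<P<k\Delta$. Hence $\Delta>0$, $\Lambda>0$ and $\Lambda'b<\Lambda b'$.

If $\vartheta'\le0$, then $\Lambda'=\Lambda+\omega$. Together with $b\ge b'-\Delta/(8\rho^2)$, this gives the contradiction

$$\omega<\frac{k'\Delta}{8\rho^2}<\frac P{8\rho^2}\le\omega.$$

If $\vartheta'>0$, then $\zeta'\ge Z$, so $b=b'+\Delta$. Since $\Lambda'\ge\Lambda-\omega$, we get $\Lambda\Delta<\omega b$. Thus $P<k\Delta<\omega$, contradicting the lower bound for $P$.

*Case 2: both points lie in $S_1$.* Define $\omega\ge0$ and $P$ as before, and write $\Lambda=\Lambda(\vartheta-\pi)$. Now $P\ge\frac45W^2\omega$. Put $E=\langle f,f'-f\rangle$. Separation and the convexity of $f_1,f_2$ give

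$$\Lambda'\big(E+\|f'-f\|^2\big)<P<\Lambda E.$$

In particular, $E>0$. By the Cauchy–Schwarz inequality,

$$E+\|f'-f\|^2\ge E+\frac{E^2}{\|f\|^2}=\frac{E\langle f,f'\rangle}{\|f\|^2}.$$

Therefore $\Lambda'\langle f,f'\rangle<\Lambda\|f\|^2=\Lambda\langle f,f'\rangle-\Lambda E$. It follows that

$$P<\Lambda E<(\Lambda-\Lambda')\langle f,f'\rangle\le37\rho^2\omega,$$

which contradicts the lower bound for $P$.

*Case 3: $x\in S_0$ and $x'\in S_1$.* By (2.2), $\zeta'\ge6\rho>\zeta$, so $\langle Y,x'-x\rangle\ge0$. Since $f(x)=0$, convexity gives $\langle Y',x-x'\rangle\ge0$. The pair would then be separating for $\tau$, contrary to Lemma 2.4.

*Case 4: $x'\notin S_0\cup S_1$.* Here $X'=\tau'$. Lemma 2.4 gives $\sin(\vartheta'-\vartheta)>0$ and $\langle\tau,y'-y\rangle>0$.

Separation then requires $Y\ne0$, so $\vartheta$ is within $1/2$ of $0$ or $\pi$. The angle $\vartheta'$ is at least $\pi/6$ from both. Hence

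$$\langle\tau,y'-y\rangle\ge\tfrac\rho2\sin(\tfrac\pi6-\tfrac12)>\rho/100.$$

If $x\in S_1$, convexity gives $\langle Y,x'-x\rangle\ge-37\rho^2/(2W)>-\rho/100$.

If $x\in S_0$, then $\vartheta'\in(0,\pi)$, so $\zeta-\zeta'\le(\zeta-Z)^+\le b$. Thus $\langle Y,x'-x\rangle\ge-\Lambda/r\ge-1/\rho>-\rho/100$.

In either event $\langle X,x'-x\rangle>0$, a contradiction. □

Let $\psi_0=\min\{1,\operatorname{dist}(\cdot,\mathbb R^3\setminus\Omega)\}$. Choose $\psi_1:\mathbb R^2\to[0,1]$, with Lipschitz constant at most an absolute constant times $1/\rho$, such that

- $\psi_1=1$ on $\{\vartheta\in[-0.35,-0.15],\ |n|\le\rho/4\}$;
- $\psi_1=0$ outside $\{\vartheta\in[-0.4,-0.1],\ |n|\le\rho/2\}$.

Define

$$U(\zeta)=\min\Big\{V(\zeta-Z/2),\ \frac L8\operatorname{dist}\big(\zeta,\mathbb R\setminus[1,Z-1]\big)\Big\}.$$

For large $Z$, we have $U(\zeta)=V(\zeta-Z/2)$ whenever $|\zeta-Z/2|\le Z/4$. The operator is

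$$\mathcal Kx=-\varepsilon\psi_0(x)X(x)-\psi_1(y)U(\zeta)\Big(\nu+\frac{b(\zeta)}{\Lambda(\vartheta)}Jy\Big), \tag{4.6}$$

with each term extended by zero. We call the two terms *slow* and *fast*.

The fast term is supported in $S_0$, where its bracket equals $(rb/\Lambda)X$. So $\mathcal K$ is quasi-monotone by Lemma 4.3 and Remark 2.2.

The function $\psi_1U\nu$ has Lipschitz constant at most $L/2+O(1/\rho)$. On the support of $U$, both $b$ and its Lipschitz constant are $O(\kappa)$. Hence the rest of the fast term has Lipschitz constant $O(\kappa)$. The slow term has Lipschitz constant $O(\varepsilon)$.

Our order of choices therefore makes $\mathcal K$ $L$-Lipschitz. We also arrange that

$$\|\mathcal Kx\|\le3,\qquad\delta\le\kappa^3,\qquad\varepsilon\|\psi_0X\|_\infty\le\kappa^3. \tag{4.7}$$

**Remark 4.4.** There is no Minty solution on any $\mathcal G\supset\Omega$. Indeed, apply (1.2) at opposite angles outside $S_0\cup S_1$. The horizontal part of a Minty solution would lie on every corresponding normal line. It would then equal both nonzero vertices of the triangle.

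## 5. Non-convergence analysis

Define the entrance set, the exit set and the channel by

$$\begin{aligned}
B&=\{\vartheta\in[-0.3,-0.2],\ |n|\le1,\ |z-\tfrac12|\le\tfrac14\},\\
B'&=\{\vartheta\in[-0.31,-0.19],\ |n|\le2,\ |z-Z+\tfrac12|\le\tfrac18\},\\
Q&=\{\vartheta\in[-0.35,-0.15],\ |n|\le\rho/4,\ 0\le\zeta\le Z-\tfrac12\}.
\end{aligned}$$

Throughout this section, $\{x_j\}$ is a run of $\tilde a$ from $B$ as in Theorem 3.4, with $\eta$ given by Lemma 4.2. We use $d_j$ and $\bar x_j$ from Lemma 3.5, formed with the limits $\tilde A_i$.

While $\zeta(x_j)<1$, only the slow term acts and the steps have size $O(\varepsilon)$. For small $\varepsilon$, we thus have $\|d_i\|<\frac12$ for $i<i_0$. So the estimate in (3.3) holds whenever $\|d_i\|\ge\frac12$.

**Lemma 5.1.** *If $\bar x_{j_1}\in B$, there is $j_2>j_1$ such that $x_j\in Q$ for $j_1\le j<j_2$, $\bar x_{j_2}\in B'$, and*

$$\gamma\kappa^2\le n(\bar x_{j_2})-n(\bar x_{j_1})\le\tfrac1{10}.$$

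*Proof.* The constants in $O(\cdot)$ depend only on quantities chosen before $\kappa$. By Lemma 3.5 and (4.7), $\|d_{j_1}\|\le2\kappa^3$ and $x_{j_1}\in Q$. Let $j_2$ be the first later index with $x_{j_2}\notin Q$, or $\infty$ if there is none.

**Step 1: The run crosses the channel.** For $j_1\le j<j_2$, formula (4.6) gives

$$d_j=U_j\nu+\omega_jJy_j,\qquad\omega_j=U_j\frac{b(\zeta_j)}{\Lambda(\vartheta_j)}=O(\kappa U_j),\qquad 0<U_j-U(\zeta_j)\le\kappa^3. \tag{5.1}$$

In particular, $\|d_j\|\ge U_j$ and $\langle\nu,d_j\rangle\ge\frac34\|d_j\|$. Condition A, Lemma 3.5 and (3.4) yield

$$\zeta(\bar x_{j+s})-\zeta(\bar x_j)=\sum_{i=j}^{j+s-1}\tilde A_i\langle\nu,d_i\rangle\ge\frac{\|d_j\|}{2C}. \tag{5.2}$$

Summing and telescoping, we obtain

$$\sum_{j_1\le j<j_2}\|d_j\|=O(1). \tag{5.3}$$

Since $\mathcal K$ has no zero on the compact set $Q$, the index $j_2$ is finite.

Condition A and Lemma 3.5 also give

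$$x_j=\bar x_{j_1}+\sum_{j_1\le i<j}\tilde a_{ji}d_i+O(\kappa^3),\qquad j_1\le j\le j_2. \tag{5.4}$$

Let $y_*$ be the horizontal part of $\bar x_{j_1}$. By (5.1), (5.3) and (5.4), $y_j=y_*+O(\kappa)$ throughout this range.

The run therefore leaves $Q$ through one of its $\zeta$-faces. Beyond either face only the slow term acts, so $\|d_{j_2}\|\le\kappa^3$. By Lemma 3.5, the last $s$ steps are then $O(\kappa^3)$, and so are the corresponding distances $\|x_j-\bar x_j\|$.

On the other hand, (5.2) gives $\zeta(\bar x_j)\ge\zeta(\bar x_{j_1})>1/5$ for all $j\in[j_1,j_2]$ congruent to $j_1$ modulo $s$. This excludes the lower face. Hence $\zeta(\bar x_{j_2})=Z-\frac12+O(\kappa^3)$ and $\bar x_{j_2}\in B'$. The upper bound for the change in $n$ follows too.

**Step 2: The quadratic form is positive.** For all indices, put

$$t_j=\zeta(x_j)-Z/2,\qquad T_j=\zeta(\bar x_j)-Z/2,\qquad q_j=\langle\nu,d_j\rangle.$$

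The numbers $|q_j|$, $|t_j-T_j|$ and $|t_{j+1}-t_j|$ are at most $M$. If $j\in[j_1,j_2)$ and $|t_j|\le Z/4$, then

$$\|d_j\|\ge\tfrac12,\qquad q_j=V(t_j)+O(\kappa). \tag{5.5}$$

Consider two indices $j<j'$ in $[j_1,j_2)$ with $|t_j|,|t_{j'}|\le R_0$. By (5.2), the values $T_j,T_{j+s},\dots$ with index at most $j'$ are increasing. They lie in $[-R_0-M,R_0+sM]$. For large $Z$, (5.5) applies to each of them, so each increase is at least $1/(4C)$. Consequently, $j'-j\le N_0$.

Let $j_0$ be the first index after $j_1$ with $t_{j_0}\ge0$. Then $|t_{j_0}|\le M$, so all nonzero terms $g(t_j)$ in this passage have $|j-j_0|\le N_0$.

Take $Z\ge4(N+1)M$. The window $|j-j_0|\le N$ then has $|t_j|\le Z/4$ and lies inside $(j_1,j_2)$. By (3.3) and (5.5), Lemma 4.2 applies for small $\kappa$ and gives

$$\Gamma_{\tilde a}\big((g(t_j))_{j_1\le j<j_2}\big)\ge\gamma. \tag{5.6}$$

**Step 3: The radius increases.** All sums below are over $[j_1,j_2)$. The horizontal part of $d_j$ is $\omega_jJy_j+O(\kappa^3\|d_j\|)$, and $\sum|\omega_j|=O(\kappa)$. Thus (5.4) gives

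$$y_j=y_*+\Big(\sum_{i<j}\tilde a_{ji}\omega_i\Big)Jy_*+O(\kappa^2).$$

The horizontal part of $\bar x_{j_2}$ is therefore

$$\bar y=\Big(1-\sum_{i<j}\tilde A_j\tilde a_{ji}\omega_i\omega_j\Big)y_*+\Big(\sum_j\tilde A_j\omega_j\Big)Jy_*+O(\kappa^3).$$

It follows that

$$\|\bar y\|^2=\|y_*\|^2\big(1+\Gamma_{\tilde a}(\omega_j)+O(\kappa^3)\big).$$

Let $\Lambda_*\in[0.2,0.3]$ be the value of $\Lambda$ at $y_*$. From (5.1) and the definition of $b$,

$$\omega_j=\frac{\kappa\,g(t_j)}{\Lambda_*}+O(\kappa^2\|d_j\|).$$

By (5.3) and (5.6), $\Gamma_{\tilde a}(\omega_j)\ge10\gamma\kappa^2-O(\kappa^3)$. Since $n=r-\rho$ on $S_0$ and $\|y_*\|\ge1$, the lower bound follows for small $\kappa$. □

Put $\Psi(n)=n$ for $n\le0$ and $\Psi(n)=\exp(-\frac14)n$ for $n\ge0$.

**Lemma 5.2.** *If $\bar x_{j_2}\in B'$, there is $j_3>j_2$ such that the coordinates of $\bar x_{j_3}$ satisfy*

$$\vartheta\in[-0.3,-0.2],\qquad|z-\tfrac12|\le\tfrac14,\qquad|n-\Psi(n(\bar x_{j_2}))|\le\gamma\kappa^2.$$

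*For $j_2\le j\le j_3$, the points $x_j$ lie in a fixed compact set on which $\mathcal K$ has no zero.*

*Proof.* We first follow the flow of $X$ from $B'$ for one turn. With $\kappa$ fixed, $\langle X,\tau\rangle=1+O(\delta)$. So for large $W$ we may use $\vartheta$ as the independent variable. Up to errors $O(\delta)$, with constants independent of $W$, the equations are

$$\begin{array}{lll}
dn/d\vartheta=0,& dz/d\vartheta=\Lambda(\vartheta)/b(z)&\text{on }S_0,\\
dn/d\vartheta=-\Lambda(\vartheta-\pi)\,n^+,& dz/d\vartheta=-\Lambda(\vartheta-\pi)(z+3\rho)&\text{on }S_1,
\end{array}$$

and $n,z$ are constant elsewhere. These right-hand sides are Lipschitz and independent of $W$. By Gronwall's inequality, the flow converges uniformly in these coordinates to the displayed system as $W\to\infty$.

We solve that system, using $\int\Lambda=\frac14$.

- *Leaving $S_0$.* Here $b(z)\,dz=\Lambda\,d\vartheta$. The integral of $\Lambda$ from the initial angle to $0$ exceeds $0.07$. For small $\kappa$, we obtain $Z+\frac14<z<Z+1$ throughout $0\le\vartheta\le\pi-\frac12$.
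- *Crossing $S_1$.* The level $n$ becomes $\Psi(n)$, and $z+3\rho$ is multiplied by $\exp(-\frac14)$. Since $\rho\ge100(Z+1)$, the new height $z_*$ lies in $[-0.664\rho,-0.655\rho]$.
- *Re-entering $S_0$.* The height reaches $\frac12$ when $\frac12(\vartheta+\frac12)^2=z_*^2/(16\rho^2)+O(\kappa^2)$. For small $\kappa$, this angle lies in $(-0.27,-0.26)$.

Stop each true flow line at the angle just found. For large $W$, its endpoint satisfies the first two required conditions with a uniform margin, and the third with $\gamma\kappa^2/2$ in place of $\gamma\kappa^2$.

These arcs form a compact set. By the height bounds and (2.2), this set lies in the interior of $\Omega$ and is disjoint from the support of the fast term. Fix $W$ and a compact neighbourhood of the arcs with the same two properties. There $\mathcal K=-\varepsilon\psi_0X\ne0$.

Near the arcs, Lemma 3.5 gives $x_j-\bar x_j=O(\varepsilon)$ and $x_{j+1}-x_j=O(\varepsilon)$. Hence

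$$\bar x_{j+s}=\bar x_j+\varepsilon H_j(\psi_0X)(\bar x_j)+O(\varepsilon^2),\qquad H_j=\sum_{i=j}^{j+s-1}\tilde A_i\in[1/C,sC].$$

This is a perturbed Euler scheme for the Lipschitz field $\psi_0X$, which traverses the arcs in uniformly bounded time. By the discrete Gronwall inequality, the run follows its arc to the end with error $O(\varepsilon)$. Taking $\varepsilon$ small proves the lemma. □

*Proof of Theorem 3.4.* Suppose that $\bar x_{j_1}\in B$. By Lemma 5.1,

$$-1+\gamma\kappa^2\le\Psi(n(\bar x_{j_2}))\le1.1\exp(-\tfrac14)<0.9.$$

For small $\kappa$, Lemma 5.2 now gives $\bar x_{j_3}\in B$.

Since $\bar x_0=x_0\in B$, this argument repeats indefinitely. Every $x_j$ lies either in $Q$ or in the compact set of Lemma 5.2. The minimum $c$ of $\|\mathcal K\cdot\|$ on their union is positive. □

## 6. Application to the alternated inertial relaxed Tseng method

In the next statement and its proof, the parameter names are those of Algorithm 1.1.

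**Corollary 6.1.** *Fix any parameters satisfying the conditions listed with Algorithm 1.1, and any $L>0$. There are a closed ball $\mathcal G\subset\mathbb R^3$, an $L$-Lipschitz quasi-monotone operator on $\mathbb R^3$ with $\mathcal V\ne\emptyset$, and a nonempty open set of points $u_0=u_1\in\mathcal G$ for which*

$$\inf_m\operatorname{dist}(u_m,\mathcal V)>0.$$

*Proof.* Define $\bar\lambda_1=\lambda_1$ and $\bar\lambda_{m+1}=\chi_m+\delta_m\bar\lambda_m$. This sequence is nondecreasing and has a finite limit $\lambda$. Decrease $L$ so that $\lambda L\le\mu$ and $\beta\lambda L\le\frac14$. Then $\lambda_m=\bar\lambda_m$ for every $L$-Lipschitz operator.

Consider first the iteration without the projection, and put $H_m=\alpha_m\phi\beta\lambda_m$. Since $\theta_m\theta_{m+1}=0$, it becomes

$$v_m=w_m-\beta\lambda_m\mathcal Kw_m,\qquad w_{m+1}=w_m-(1+\theta_{m+1})H_m\mathcal Kv_m.$$

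Thus $w_1,v_1,w_2,v_2,\dots$ is a run of an array $\tilde a$ satisfying Condition A, with $s=2$ and constants independent of $\mathcal K$.

Let $a$ be the stationary array of

$$w^+=w-\alpha\phi\beta\lambda\,\mathcal K(w-\beta\lambda\mathcal Kw),$$

and choose the constants to serve both arrays. If $\|\mathcal Kv_m\|\ge\frac12$, the inertial rule gives $\theta_{m+1}H_m\le2\epsilon_{m+1}$. Moreover, $\epsilon_m\to0$, $\lambda_m\to\lambda$ and $H_m\to\alpha\phi\beta\lambda$. Hence (3.3) holds for some $i_0$ independent of $\mathcal K$.

Take the operator of Theorem 3.4 and a ball $\mathcal G$ containing its support in the interior. For $u_0=u_1\in B$, all the points $v_m$ lie in that support, so the projection changes nothing.

Finally, $\|u_{m+1}-w_m\|=H_m\|\mathcal Kv_m\|\le2\beta\lambda\|\mathcal Kw_m\|$. Therefore $\|\mathcal Ku_{m+1}\|\ge c/2$, and $\operatorname{dist}(u_{m+1},\mathcal V)\ge c/(2L)$. □

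The following elementary observation shows that explicitness cannot be dropped from Theorem 3.4. We include it only for contrast and claim no priority for it. Its two-index argument is in the spirit of Crandall and Liggett [4].

**Proposition 6.2.** *Let $\mathcal G$ have finite diameter $D$, let $\mathcal K$ be quasi-monotone on $\mathcal G$, and let $\lambda>0$. If $u_0\in\mathcal G$ and $u_m=P_{\mathcal G}(u_{m-1}-\lambda\mathcal Ku_m)$ for $m\ge1$, then*

$$\sum_{m\ge1}\|u_m-u_{m-1}\|^2\le D^2.$$

*Proof.* Given $i,j\ge1$, quasi-monotonicity allows us to order them so that $\langle\mathcal Ku_i,u_j-u_i\rangle\le0$. The projection inequality then gives $\langle u_i-u_{i-1},u_j-u_i\rangle\ge0$. Hence

$$\|u_{i-1}-u_j\|^2\ge\|u_i-u_j\|^2+\|u_i-u_{i-1}\|^2.$$

Start from the pair $(m,m)$ and apply this inequality until one index reaches zero. That index has passed through all of $m,\dots,1$, and the final squared distance is at most $D^2$. □

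**Remark 6.3.** For $\lambda L<1$, the proximal step above is the limit of the geometrically convergent inner iteration $v\mapsto P_{\mathcal G}(u_{m-1}-\lambda\mathcal Kv)$, started at $u_{m-1}$. The exact method has residuals tending to zero on every bounded quasi-monotone problem. Stopping the inner iteration after any fixed number of steps gives an explicit Runge–Kutta scheme, which fails on some such problem by Theorem 3.4.

## 7. Conclusion

Quasi-monotonicity, Lipschitz continuity and compactness of the feasible set do not guarantee even a subsequence of vanishing residuals for any explicit linear method satisfying Conditions A and B. The failure occurs in dimension three, for arbitrarily small Lipschitz constants and on an open set of starting points. In particular, no admissible choice of parameters repairs the weak convergence statement of [14] under its stated hypotheses.

The theorem does not cover vanishing or residual-normalized steps, anchoring terms, or inertial parameters tending to one. We have not determined which stationary methods already fail in the plane.
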